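# Asymptotic normality of robust kernel regression for ergodic data with symmetric errors: an unknown scale replaces Lebesgue by Riemann integrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which odd, continuous, monotone scores $\psi$ make the kernel M-estimator of a functional regression asymptotically normal for all stationary ergodic, conditionally symmetric errors. We fix a positive, continuous, unimodal error density, and assume a moment condition, a conditional small-ball condition and negligible bias. When the scale is known, these scores are exactly the absolutely continuous ones. When it is estimated by the MAD, or by another regular scale functional, they are exactly those whose derivative has equal lower and upper Darboux integrals against the error law. For Lipschitz $\psi$, this means that $\psi$ is an indefinite Riemann integral. When the two integrals differ, a Baire-generic sequence of error magnitudes yields a whole family of normal scale mixtures as subsequential limits.

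## 1. Introduction

Consider stationary ergodic observations $(X_i,Y_i)$, with $X_i$ in a semi-metric space $(\mathcal E,d)$ and
$$Y_i=r(X_i)+\sigma(X_i)\varepsilon_i. \tag{1.1}$$
If $\varepsilon_i$ is symmetric and independent of $X_i$, and the score $\psi$ is odd, then $r(x)$ is the robust regression at $x$: it solves, in $a$,
$$E\Big[\psi\Big(\frac{Y_1-a}{\sigma(x)}\Big)\,\Big|\,X_1=x\Big]=0 .$$

In the theory that began with Huber [11], estimating the scale has no first-order effect under symmetry. For results with an estimated scale, see Härdle and Tsybakov [10] and Salibian-Barrera and Zamar [14] for independent data, Boente and Fraiman [4] for mixing data, and Boente and Vahnovan [5] for functional covariates. Wu [17] allows rough scores with dependent errors, under short-range dependence conditions and without a scale.

For functional ergodic data, kernel regression was studied by Laïb and Louani [12], and its robust version with a fixed scale in [3,7]. Attouch, Kaid and Louhab [1] announced asymptotic normality with an estimated scale, for a continuous monotone score that may be unbounded. These ergodic results use Markov-type hypotheses, under which conditional moments of the response given the past depend on $X_i$ alone.

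We let the errors themselves be dependent, as they are under stochastic volatility, and ask whether estimating the scale is still free. In general it is not. We find the exact class of admissible scores for a known scale, and the strictly smaller exact class for an estimated one. In particular, there is a bounded Lipschitz score for which normality holds if the scale is known, and also if the errors are $\beta$-mixing and independent of the design. With an estimated scale and merely ergodic errors, the same score can lose even the usual rate. To our knowledge, neither characterization has been given before, even without covariates.

Three earlier ideas are close to ours. De Bruijn and Post [6] characterized Riemann integrability through averages along equidistributed sequences. Györfi and Lugosi [8] showed that kernel density estimation can fail for ergodic data, which resembles our obstruction for singular scores. Category arguments for stationary laws and for their limit theorems appear in Parthasarathy [13] and Volný [16].

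Section 2 defines the estimators, Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2. The estimator with a known or an estimated scale

Fix $x\in\mathcal E$, a bounded kernel $K\ge0$ supported in $[0,1]$, and bandwidths $h=h_n$. Write $K_i=K(d(x,X_i)/h)$. Given a statistic $\hat s$, let $\hat\theta$ be any measurable zero of
$$a\longmapsto\sum_{i=1}^nK_i\,\psi\Big(\frac{Y_i-a}{\hat s}\Big). \tag{2.1}$$
Put $\hat\theta=0$ if $\hat s\le 0$ or all $K_i$ vanish. The *known-scale* estimator has $\hat s=\sigma(x)$.

We call $S$ a *regular scale functional* if:

- it is translation invariant and equivariant under positive dilations;
- it is weakly continuous at every symmetric law with a positive density;
- $S(\sum p_i\delta_{y_i})$ is continuous in $(y_1,\dots,y_n)$ for fixed weights $p_i$;
- it equals $1$ at the law of $\varepsilon_1$.

The normalized median absolute deviation (MAD) and interquartile range are examples. The *$S$-scaled* estimator has $\hat s=S(\sum K_i\delta_{Y_i}/\sum K_i)$.

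## 3. Main results

Write $R_i=|\varepsilon_i|$ and $e_i=\operatorname{sign}\varepsilon_i$, dropping the index for a generic copy. Let $\mathcal F_i$ be generated by $(X_j,\varepsilon_j)_{j\le i}$, let $\Phi$ be the standard normal distribution function, and let $C$ denote generic constants. Set
$$v_n=\frac{n(EK_1)^2}{EK_1^2},\qquad T_n=\sqrt{v_n}\,\frac{\hat\theta-r(x)}{\sigma(x)} .$$

We use the following hypotheses.

**H1.** The score $\psi$ is odd, continuous, nondecreasing and not identically zero. The error has an even, continuous, positive density $f$, nonincreasing on $[0,\infty)$. For some $\eta>0$,
$$E|\varepsilon|^\eta+E|\psi((1+\eta)\varepsilon)|^{2+\eta}<\infty .$$

**H2.** The process $(X_i,\varepsilon_i)_{i\in\mathbb Z}$ is stationary and ergodic, and $\varepsilon_1$ is independent of $X_1$. Given $(\mathcal F_0,X_1,R_1)$, the sign $e_1$ is uniform on $\{-1,1\}$.

**H3.** We have $nEK_1^2\to\infty$. For $j=1,2$, the ratio $E[K_1^j\mid\mathcal F_0,R_1]/EK_1^j$ converges in $L^1$.

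**H4.** We have $\sigma(x)>0$ and
$$\sup_{d(z,x)\le h}\big(\sqrt{v_n}\,|r(z)-r(x)|+|\sigma(z)-\sigma(x)|\big)\to0 .$$

**Comments on the hypotheses.** H1 allows unbounded scores. H2 allows the error magnitudes and the design to depend on the whole past. H3 is a conditional small-ball condition of the type used in [12]; its second part is automatic for an i.i.d. design independent of the errors. H4 makes the bias negligible. The location model is the case $X_i\equiv x$ with $K(0)>0$.

For $y>0$, let $L_\delta(y)$ and $U_\delta(y)$ be the infimum and supremum of
$$\frac{\psi(b)-\psi(a)}{b-a},\qquad ye^{-\delta}<a<b<ye^{\delta}.$$
Extend both as even functions, and define
$$A_-=\lim_{\delta\downarrow0}EL_\delta(\varepsilon),\quad A_0=E\psi'(\varepsilon),\quad A=\int f\,d\psi,\quad A_+=\lim_{\delta\downarrow0}EU_\delta(\varepsilon),\quad B=E\psi^2(\varepsilon).$$
We call $A_-$ and $A_+$ the lower and upper Darboux integrals of $\psi'$. Section 4.1 shows that
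$$0\le A_-\le A_0\le A\le A_+\le\infty,\qquad 0<A<\infty .$$
Moreover, $A_0=A$ exactly when $\psi$ is (locally) absolutely continuous. The equality $A_-=A_+$ holds exactly when $A_+<\infty$ and $\psi$ is an indefinite Riemann integral on compact subintervals of $(0,\infty)$.

**Theorem 3.1.** *Assume H1–H4 and $\hat s\to\sigma(x)$ in probability.*

*(i) If $\hat s=\sigma(x)$ and $\psi$ is absolutely continuous, then $T_n\xrightarrow{D}N(0,B/A^2)$.*

*(ii) If $A_+<\infty$, then for every $t>0$ all limit points of $P(T_n\le t)$ and of $P(T_n\ge-t)$ lie in*
$$\big[\Phi(tA_-/\sqrt B),\ \Phi(tA_+/\sqrt B)\big].$$
*In particular, $T_n\xrightarrow{D}N(0,B/A^2)$ if $A_-=A_+$.*

*(iii) Suppose the sequences $(X_i)$ and $(\varepsilon_i)$ are independent. If the errors are i.i.d., or if they are $\beta$-mixing at any rate and $\psi$ is Lipschitz, then $T_n\xrightarrow{D}N(0,B/A^2)$.*

For the converse, let $\mu$ be the law of $R$. Let $\mathcal P$ be the set of stationary laws on $(0,\infty)^{\mathbb Z}$ with marginal $\mu$. It is compact and metrizable in the weak topology.

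**Theorem 3.2.** *Assume H1 and fix a regular scale functional $S$. Take $r\equiv0$, $\sigma\equiv1$ and any i.i.d. design with $nEK_1^2\to\infty$. Let $(R_i)$ have law $P\in\mathcal P$ and let the signs be i.i.d. uniform, the three sequences being independent.*

*There is a dense $G_\delta$ subset of $\mathcal P$, consisting of ergodic laws, on which H2–H4 and the following statements hold.*

*(i) For the $S$-scaled estimator and every finite random variable $\Lambda$ with values in $[A_-,A_+]$, there is a subsequence along which*
$$P(T_n\le t)\longrightarrow E\,\Phi(t\Lambda/\sqrt B)\qquad\text{for all }t\in\mathbb R. \tag{3.1}$$

*(ii) For the known-scale estimator, the same holds for every $\Lambda$ with values in $\{A_0,A\}$.*

**Corollary 3.3.** *Fix $\psi$ and $f$ satisfying H1, and a regular scale functional $S$. Asymptotic normality, with some deterministic centering and norming, holds in all models (1.1) satisfying H2–H4:*

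- *for the known-scale estimator, if and only if $\psi$ is absolutely continuous;*
- *for the $S$-scaled estimator, if and only if $A_-=A_+$.*

**Comments on the main results.** Huber's score, $\tanh$ and the powers $|u|^p\operatorname{sign}u$, $p>0$, have $A_-=A_+$ whenever H1 holds. For them, Theorem 3.1 needs no Markov-type hypothesis, no mixing and no rate for $\hat s$.

Now take $f$ Gaussian. The score $\arcsin(\max(-1,\min(u,1)))$ is absolutely continuous but has $A_+=\infty$. It is therefore admissible only with a known scale.

Next let $\Gamma\subset(0,\infty)$ be compact, nowhere dense and of positive measure, and put
$$\psi(u)=\operatorname{sign}(u)\,\mathrm{Leb}(\Gamma\cap[0,|u|]).$$
This score is bounded and Lipschitz, so Theorem 3.1(i) and (iii) apply. But $A_-=0$. Taking $\Lambda=0$ in (3.1) shows that, with the MAD, generically $|T_n|\to\infty$ in probability along a subsequence. The score $u+\psi(u)$ has $A_-=1<A$, so normality also fails for a score that always gives a unique root.

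Our counterexamples are not required to satisfy the Markov-type hypothesis of [1], so they do not contradict the statement made there. We do not claim that the Lipschitz condition in Theorem 3.1(iii) is necessary.

## 4. Proofs

### 4.1. Preliminaries

For each $\delta>0$, the monotonicity and positivity of $f$ give, for $(c,b)$ near $(1,0)$,
$$\text{density of }c\varepsilon+b\text{ at }u\ \le\ Cf(e^{-\delta}u). \tag{4.1}$$
For $(c,b)$ near $(1,0)$ we also have $|\psi(cy+b)|\le\bar\psi(y):=\psi((1+\eta/2)|y|+2)$, and $E\bar\psi(\varepsilon)^{2+\eta}<\infty$. If $e^\delta\le1+\eta/2$, then
$$\int f(e^{-\delta}u)\,d\psi(u)<\infty, \tag{4.2}$$
because the integral over $[j,j+1]$, $j\ge1$, is at most $\int_{j-1}^jf(e^{-\delta}u)\psi(u+2)\,du$.

Hence $0<A<\infty$. Since $f>0$, the Lebesgue decomposition of $d\psi$ gives $A_0\le A$, with equality exactly for absolutely continuous $\psi$. Also $L_\delta\le\psi'\le U_\delta$ almost everywhere.

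Suppose $A_+<\infty$. Then $U_\delta$ is finite almost everywhere for small $\delta$, so $\psi$ is locally Lipschitz on $(0,\infty)$. Being monotone and continuous at $0$, it is absolutely continuous, and $A=A_0\le A_+$. Since $U_\delta(e^\delta y)\le U_{2\delta}(y)$, for small $\delta$ we have
$$\int U_\delta(u)f(e^{-\delta}u)\,du<\infty . \tag{4.3}$$

In this case, by dominated convergence, $A_-=A_+$ means that the limits $L_0$ and $U_0$ agree almost everywhere. These limits are lower and upper semicontinuous respectively. So $U_0$ is then an almost everywhere continuous version of $\psi'$, locally bounded on $(0,\infty)$, and hence Riemann integrable on compact subintervals. Conversely, for an indefinite Riemann integral, $L_0=U_0$ at every continuity point of the integrand. This proves the claims preceding Theorem 3.1.

Put
$$w_i=\frac{K_i}{nEK_1},\qquad k_i=\sqrt{v_n}\,w_i=\frac{K_i}{(nEK_1^2)^{1/2}},\qquad \tau_i=\frac{\sigma(X_i)}{\sigma(x)} .$$
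Then $E\sum w_i=E\sum k_i^2=1$. By H3, $v_n\to\infty$ and $\max k_i\to0$ uniformly. By H4, $\tau_i\to1$ uniformly on $\{K_i>0\}$.

**Lemma 4.1.** *Under H1–H4:*

*(a) If $E|g(\varepsilon)|<\infty$, then $\sum w_ig(\varepsilon_i)$ and $\sum k_i^2g(\varepsilon_i)$ tend to $Eg(\varepsilon)$ in $L^1$.*

*(b) $N_n:=\sum k_i\psi(\varepsilon_i)\xrightarrow{D}N(0,B)$.*

*(c) If $\int|g(u)|f(e^{-\delta}u)\,du<\infty$ for some $\delta>0$, and $0<a=a_n\to0$, then*
$$\sum w_i\,\frac1{2a}\int_{-a}^ag(\tau_i\varepsilon_i+b)\,db\to Eg(\varepsilon)\quad\text{in }L^1 .$$

*Parts (a) and (b) use no property of the error law beyond H2 and $B<\infty$.*

*Proof.* (a) Since $\varepsilon_i$ is independent of $X_i$, both sums have $L^1$ norm at most $E|g(\varepsilon)|$. We may thus take $g$ bounded. Let $g_0$ be its even part. The variables
$$K_i^jg(\varepsilon_i)-E[K_i^j\mid\mathcal F_{i-1},R_i]\,g_0(R_i)$$
are martingale differences. Their sum divided by $nEK_1^j$ has variance $O(1/(nEK_1^j))\to0$.

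By H3, the normalized conditional expectations can be replaced by their stationary $L^1$ limits $\rho_i$. The ergodic theorem gives the limit $E\rho_1g_0(R_1)$. This equals $\lim E[K_1^jg_0(R_1)]/EK_1^j=Eg(\varepsilon)$.

(b) Use the filtration $\mathcal G_i=\sigma(\mathcal F_i,X_{i+1},R_{i+1})$. The conditional variances sum to $\sum k_i^2\psi^2(R_i)\to B$. The Lindeberg condition follows from $\max k_i\to0$ and $B<\infty$. The martingale central limit theorem [9, Corollary 3.1] applies.

(c) By (4.1), the $L^1$ norm of the sum is at most $C\int|g(u)|f(e^{-\delta}u)\,du$. It suffices to treat continuous compactly supported $g$. For these, the claim follows from (a) and uniform continuity. ∎

By (a) and H4, the weighted empirical law of $(Y_i-r(x))/\sigma(x)$ converges weakly in probability to the law of $\varepsilon$. Regular scale functionals therefore give consistent $\hat s$.

For fixed $t\ne0$, put $a=|t|/\sqrt{v_n}$ and
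$$\Psi_n(t,\ell)=\sum k_i\,\psi\big(\ell(\tau_i\varepsilon_i-t/\sqrt{v_n})\big)=M_n(\ell)-tD_n(\ell),$$
where
$$M_n(\ell)=\sum k_i\,\frac{\psi(\ell(\tau_i\varepsilon_i+a))+\psi(\ell(\tau_i\varepsilon_i-a))}{2},$$
$$D_n(\ell)=\sum w_i\,\frac{\psi(\ell(\tau_i\varepsilon_i+a))-\psi(\ell(\tau_i\varepsilon_i-a))}{2a}.$$

We shall use Dudley's bound [15, Corollary 2.2.8]. If a separable process has sub-Gaussian increments for a semi-metric with diameter $\Delta$ and packing numbers $\mathcal N(u)$, then its expected oscillation is at most $C\int_0^\Delta\sqrt{\log\mathcal N(u)}\,du$.

Call a sequence *$m$-split* if each of its subsequences along a residue class modulo $m$ is i.i.d. The next lemma uses the standard entropy argument for monotone processes.

**Lemma 4.2.** *Keep the design, and replace the errors by an $m$-split sequence independent of it. Suppose its marginal density $g$ is even, is at most $Cf$, and has finitely many discontinuities. Then, for every $\kappa_n\to0$,*
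$$\sup_{|\ell-1|\le\kappa_n}\Big|\Psi_n(t,\ell)-N_n+t\int g\,d\psi\Big|\xrightarrow{P}0 .$$

*Proof.* Condition on the design. The mean of $\Psi_n(t,\ell)$ is
$$-t\sum w_i\int\frac{P(|u-\ell\tau_i\varepsilon|\le\ell a)}{2a}\,d\psi(u).$$
The integrals tend to $\int g\,d\psi$, uniformly in $\ell$ and in $i$ with $K_i>0$. This follows by dominated convergence from (4.1), (4.2) and the absence of atoms in $d\psi$. Also $\sum w_i\to1$ in probability.

For the centered part, treat each residue class separately. At $\ell=1$, its difference from the corresponding part of $N_n$ tends to zero in $L^2$, by continuity of $\psi$ and domination by $\bar\psi$.

To bound the oscillation in $\ell$, symmetrize with independent signs. This gives a Rademacher process on the curve
$$\ell\mapsto\big(k_i\psi(\ell(\tau_i\varepsilon_i-t/\sqrt{v_n}))\big)_i .$$
Each coordinate is monotone, so squared Euclidean distances are superadditive along the curve. Thus $\mathcal N(u)\le1+\Delta^2/u^2$, and Dudley's bound is at most $C\Delta$. Finally, $E\Delta^2\to0$ by dominated convergence. ∎

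### 4.2. Proof of Theorem 3.1

Let $\hat\ell=\sigma(x)/\hat s$, which tends to $1$ in probability. By H4 and monotonicity, for $t'<t<t''$ and large $n$, on $\{\hat s>0\}$,
$$\Psi_n(t',\hat\ell)<0\ \Rightarrow\ T_n<t,\qquad \Psi_n(t'',\hat\ell)>0\ \Rightarrow\ T_n>t .$$
By Lemma 4.1(b), it suffices to prove two facts for each $t\neq0$. The first is $M_n(\hat\ell)=N_n+o_P(1)$. The second is that $D_n(\hat\ell)$ approaches $A$ in probability, or the interval $[A_-,A_+]$ in case (ii).

*(i)* The summands of $M_n(\ell)$ are odd in $\varepsilon_i$. They therefore have the form $k_ie_im_i(\ell)$, where $k_im_i(\ell)$ is $\mathcal G_{i-1}$-measurable. Orthogonality and dominated convergence give $M_n(1)-N_n\to0$ in $L^2$. Lemma 4.1(c) with $g=\psi'$ gives $D_n(1)\to A_0=A$.

*(ii)* Fix a small $\delta$. For $|\log\ell|<\delta$, we have $L_\delta(y)\le\psi'(\ell y)\le U_\delta(y)$ for almost every $y$. Write the increments in $D_n$ as integrals of $\psi'$, and apply Lemma 4.1(c), using (4.3). This gives
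$$e^{-\delta}EL_\delta(\varepsilon)-o_P(1)\le D_n(\hat\ell)\le e^\delta EU_\delta(\varepsilon)+o_P(1).$$
Letting $\delta\downarrow0$ proves the claim on $D_n$.

For $\ell,\ell'\in(e^{-\delta},e^\delta)$, the difference $|m_i(\ell)-m_i(\ell')|$ is bounded both by $2\bar\psi(R_i)$ and by $|\ell-\ell'|V_i$, where
$$V_i=(2R_i+1)\big(U_\delta(\tau_iR_i+a)+U_\delta(\tau_iR_i-a)\big).$$
Its square is thus at most $|\ell-\ell'|^\gamma H_i$, with $H_i=(2\bar\psi(R_i))^{2-\gamma}V_i^\gamma$. Choose $\gamma>0$ with
$$\frac{2-\gamma}{2+\eta}+\frac\gamma\eta+\gamma\le1 .$$
Hölder's inequality, H1, (4.1) and (4.3) give $E\sum k_i^2H_i\le C$.

Delete from $M_n$ the indices $i$ with $\sum_{j\le i}k_j^2H_j>z$. This is a predictable operation, and it changes $M_n$ with probability at most $C/z$. Since $\cosh u\le e^{u^2/2}$, the resulting process $\tilde M_n$ satisfies
$$E\exp\{\lambda(\tilde M_n(\ell)-\tilde M_n(\ell'))\}\le\exp\{\lambda^2z|\ell-\ell'|^\gamma/2\}.$$
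By Dudley's bound, its expected oscillation on $|\ell-1|\le\kappa$ is at most $C(z\kappa^\gamma)^{1/2}$. Let $n\to\infty$, then $\kappa\to0$, then $z\to\infty$. We obtain $M_n(\hat\ell)-M_n(1)\to0$ in probability, as required.

*(iii)* For i.i.d. errors, use Lemma 4.2. For Lipschitz $\psi$ we have $A_+<\infty$, so (ii) already handles $M_n$.

By Berbee's coupling [2], applied in each residue class, there is an $m$-split sequence $(\varepsilon_i^*)$ with marginal density $f$ and $P(\varepsilon_i^*\ne\varepsilon_i)\le\beta(m)$. It can be taken independent of the design. Since
$$D_n(\ell)=\frac{\Psi_n(-t,\ell)-\Psi_n(t,\ell)}{2t},$$
Lemma 4.2 shows that the starred version $D_n^*$ tends to $A$ in probability, uniformly on $|\ell-1|\le\kappa_n$. On this interval,
$$|D_n-D_n^*|\le C\sum w_i1\{\varepsilon_i\ne\varepsilon_i^*\},$$
and the right side has mean at most $C\beta(m)$. Choose $\kappa_n\to0$ with $P(|\hat\ell-1|\le\kappa_n)\to1$, and then let $m\to\infty$. ∎

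### 4.3. Perturbations of the error law

We shall move each magnitude slightly, into an interval on which $\psi$ has a prescribed slope. We then multiply all magnitudes by one random factor close to $1$. This nearly restores the marginal law, while an equivariant scale estimator divides the factor out again.

Call a law $\nu$ on $(0,\infty)$ *simple* if it is a mixture of $\mu$, with positive weight, and finitely many uniform laws on compact intervals. If $\nu$ is simple, or a dilate of a simple law, let $g$ be its piecewise continuous density and put
$$A(\nu)=\int_0^\infty g\,d\psi,\qquad B(\nu)=\int\psi^2\,d\nu .$$
Let $S(\nu)$ be the value of $S$ at the symmetrization of $\nu$. Note that $A(\mu)=A$. For the uniform law on an interval $J$, $A(\nu)$ is the difference quotient $q(J)$ of $\psi$ over $J$.

For $\delta\le1/2$, a *$\delta$-perturbation* is a Markov kernel turning $R$ into a variable $W$ with a simple law $\nu$, as follows. On an exceptional event of probability at most $\delta$, $W$ is a fresh draw from $\mu$. Otherwise, $|\log(W/R)|\le2\delta^2$.

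Let $\xi$ be independent and uniform on $[-2\delta,-\delta]$, and let $\nu^\xi$ be the conditional law of $e^\xi W$ given $\xi$. As $\delta\to0$, we have $e^\xi W\to R$ in probability. By domination, $B(\nu)\to B$ and $B(\nu^\xi)\to B$ uniformly in $\xi$. Moreover,
$$\operatorname{law}(e^\xi W)\le c_\delta\,\mu,\qquad c_\delta=(1+5\delta)e^{3\delta}. \tag{4.4}$$

To see this, note that the density $p(v)=2e^vf(e^v)$ of $\log R$ satisfies $p(v+s)\le e^sp(v)$ for $s\ge0$. The nonexceptional part of the density of $\xi+\log W$ at $v$ is therefore at most
$$\delta^{-1}P\big(v+\delta-2\delta^2\le\log R\le v+2\delta+2\delta^2\big)\le(1+4\delta)e^{3\delta}p(v).$$
The exceptional part is at most $\delta e^{2\delta}p(v)$.

**Lemma 4.3.** *(a) For every finite $\alpha\in[A_-,A_+]$, there are $\delta$-perturbations with $S(\nu)=1$ and $A(\nu)\to\alpha$ as $\delta\to0$.*

*(b) There are $\delta$-perturbations with $A(\nu^\xi)\to A_0$ in probability as $\delta\to0$.*

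*Proof.* (a) Enumerate the nondegenerate compact intervals with positive rational endpoints as $J_1,J_2,\dots$. Take $b\in(0,\delta^2)$, a level $z$ and an integer $N$. Among $J_1,\dots,J_N$, consider those contained in $(ye^{-b},ye^b)$, and define two kernels:

- $Q_-(y,\cdot)$ is uniform on the first with $q(J)\le L_b(y)+\delta$;
- $Q_+(y,\cdot)$ is uniform on the first with $q(J)\ge\min(U_b(y),z)-\delta$.

If no interval qualifies, the kernel equals $\mu$. These exceptional sets of $y$ have positive measure, as they contain all large $y$. By continuity of $\psi$, they decrease to the empty set as $N\to\infty$.

Let $\mu_\zeta$ be the law of $e^\zeta R$, for $|\zeta|\le\delta^2$. Use (4.1), (4.2) and $L_b\le\psi'$. For $N$ large, uniformly in $\zeta$, the exceptional sets have $\mu_\zeta$-measure at most $\delta$, and
$$\Big|A(\mu_\zeta Q_-)-\int L_b\,d\mu\Big|\le2\delta+\int\psi'\,d|\mu_\zeta-\mu| .$$
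The right side tends to zero with $\delta$, by dominated convergence. Thus $A(\mu_\zeta Q_-)\to A_-$, uniformly in $\zeta$ and whatever the choice of $b<\delta^2$.

If $A_+<\infty$, then $U_b$ is finite and we take $z=\infty$. The same argument, with the dominating function supplied by (4.3), gives $A(\mu_\zeta Q_+)\to A_+$. Write $\alpha=\pi A_++(1-\pi)A_-$ with $\pi\in[0,1]$, and set
$$\nu_\zeta=\pi\,\mu_\zeta Q_++(1-\pi)\,\mu_\zeta Q_- .$$

If $A_+=\infty$, then $EU_b(R)=\infty$. Taking $z$ and then $N$ large makes the finite number $A(\mu Q_+)$ as large as we wish. Set
$$\pi=\frac{\alpha-A_-}{A(\mu Q_+)},\qquad\nu_\zeta=\pi\,\mu Q_++(1-\pi)\,\mu_\zeta Q_- .$$
Here $\pi$ can be made arbitrarily small, and we require $\pi\le\delta$.

In both cases $\nu_\zeta$ comes from a $\delta$-perturbation, and $A(\nu_\zeta)\to\alpha$ uniformly in $\zeta$.

It remains to choose $\zeta$. For fixed $\delta$, take $b$ small and then the other parameters large. This makes $\nu_{\pm\delta^2}$ as weakly close to $\mu_{\pm\delta^2}$ as we wish. Since $S(\mu_\zeta)=e^\zeta$, we can ensure
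$$S(\nu_{-\delta^2})<1<S(\nu_{\delta^2}).$$
The path $\zeta\mapsto\nu_\zeta$ is continuous in total variation and consists of laws with positive densities. Hence $S(\nu_\zeta)=1$ for some $\zeta$.

(b) Take a compact interval $I\subset(0,\infty)$ with $\mu(I)\ge1-\delta$. On $\{R\in I\}$, obtain $\tilde R$ by rounding $\log R$ down to $\delta^2\mathbb Z$, and let $W$ be uniform on $[\tilde R,\tilde R+b]$ with $b$ small. Otherwise draw $W$ from $\mu$.

The variable $\tilde R$ takes finitely many values. Hence, as $b\to0$, for almost every $\xi$,
$$A(\nu^\xi)\to E\big[\psi'(e^\xi\tilde R)1\{R\in I\}\mid\xi\big]+O(\delta).$$
This conditional expectation tends to $E\psi'(R)=A_0$ in $L^1$ as $\delta\to0$. Indeed, the corresponding statement is clear for a bounded continuous function in place of $\psi'$. It extends to $L^1(\mu)$ because the bound (4.4) also holds for $e^\xi\tilde R$ on $\{R\in I\}$. Choose $b$ small enough for each $\delta$. ∎

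### 4.4. Proof of Theorem 3.2

*Step 1: ergodic laws.* Given $P\in\mathcal P$, concatenate independent copies of $(R_1,\dots,R_m)$ and shift the origin uniformly over $m$ positions. The resulting law belongs to $\mathcal P$, is ergodic and $m$-split, and tends to $P$ as $m\to\infty$. Thus ergodic split laws are dense.

Ergodic laws also form a $G_\delta$, being the extreme points of the compact metrizable convex set of stationary laws on $[0,\infty]^{\mathbb Z}$. Adjoining independent i.i.d. sequences preserves ergodicity, so H2–H4 hold for all of them.

*Step 2: open sets.* Fix one of the two estimators and an admissible $\Lambda$ with finitely many values. Let $G(t)$ be the right side of (3.1).

Let $p_n^-(t)$ be the probability that $\hat s>0$ and that (2.1) is negative at $t/\sqrt{v_n}$. Define $p_n^+(t)$ in the same way with "positive". Then
$$p_n^-(t)\le P(T_n\le t)\le1-p_n^+(t). \tag{4.5}$$
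For a fixed design and fixed signs, both events are open in $(R_1,\dots,R_n)$. By the portmanteau theorem and Fatou's lemma, $p_n^\pm(t)$ are lower semicontinuous in $P$. They are also affine in $P$.

Enumerate the nonzero rationals as $t_1,t_2,\dots$. Let $O_k$ be the set of $P$ for which some $n\ge k$ satisfies
$$p_n^-(t_j)>G(t_j)-1/k,\qquad p_n^+(t_j)>1-G(t_j)-1/k\qquad(j\le k).$$
This set is open.

*Step 3: density.* Fix an ergodic split law $P_0$ and a value $\alpha$ of $\Lambda$. We construct laws $P_\delta\to P_0$ in $\mathcal P$ such that, for each $t\ne0$,
$$\liminf_{\delta\to0}\,\liminf_{n\to\infty}p_n^{\mp}(t)\ge\Phi(\pm t\alpha/\sqrt B)\qquad\text{under }P_\delta . \tag{4.6}$$
For a known scale and $\alpha=A$, Lemmas 4.1(b) and 4.2 allow $P_\delta=P_0$.

In the other cases, draw $(R_i)$ from $P_0$ and apply a $\delta$-perturbation independently at each time. Use Lemma 4.3(a) for the $S$-scaled estimator and Lemma 4.3(b) for the known-scale one. The resulting sequence $(W_i)$ is stationary, ergodic and split.

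Let $P'_\delta$ be the law of $(e^\xi W_i)_i$, with a single $\xi$ for all $i$. By (4.4),
$$\omega=\frac{c_\delta\mu-\operatorname{law}(e^\xi W)}{c_\delta-1}$$
is a probability measure. Put
$$P_\delta=c_\delta^{-1}P'_\delta+(1-c_\delta^{-1})\,\omega^{\otimes\mathbb Z}.$$
This law is stationary, has marginal exactly $\mu$, and tends to $P_0$. Its second component has vanishing weight, so it suffices to check (4.6) under $P'_\delta$.

Condition on $\xi$. For the $S$-scaled estimator, equivariance and Lemma 4.1(a) give $e^{-\xi}\hat s\to S(\nu)=1$ in probability. Apply Lemmas 4.1(b) and 4.2 to the errors $e_iW_i$, with $e^{-\xi}t$ in place of $t$. The two conditional probabilities converge to
$$\Phi\big(\pm e^{-\xi}tA(\nu)/\sqrt{B(\nu)}\big).$$
For a known scale, apply the same lemmas to $e_ie^\xi W_i$. The limits are
$$\Phi\big(\pm tA(\nu^\xi)/\sqrt{B(\nu^\xi)}\big).$$
Integrating over $\xi$ and using Lemma 4.3 proves (4.6).

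Now mix the laws $P_\delta$ for the different values $\alpha$, with weights $P(\Lambda=\alpha)$. The mixtures tend to $P_0$ and, by (4.6), belong to $O_k$ for small $\delta$. Hence $O_k$ is dense.

*Step 4: conclusion.* Intersect the ergodic laws with all the sets $O_k$, for both estimators and for a countable weakly dense family of admissible finitely supported laws of $\Lambda$. By Baire's theorem, this is a dense $G_\delta$.

On this set, (4.5) gives (3.1) along a subsequence at all nonzero rational $t$, for every $\Lambda$ in the family. A diagonal argument extends this to every admissible $\Lambda$. Monotonicity in $t$ and continuity of $G$ extend it to all $t$. ∎

### 4.5. Proof of Corollary 3.3

Sufficiency follows from Theorem 3.1 and the consistency of $\hat s$.

If the relevant condition fails, Theorem 3.2 gives a model in which (3.1) holds along a subsequence, for a nonconstant two-valued $\Lambda\ge0$. Call the limit $G$.

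Suppose some deterministic centering and norming made $\hat\theta$ asymptotically standard normal. Then $P(T_n\le t)-\Phi(\alpha_nt+\beta_n)\to0$ for some constants $\alpha_n,\beta_n$. Since $0<G<1$, the function $\Phi^{-1}\circ G$ would be a finite pointwise limit of affine functions, hence affine. As $G(0)=1/2$, we would have $G(t)=\Phi(ct/\sqrt B)$ for some $c$.

Comparing first and third derivatives at $0$ gives $E\Lambda=c$ and $E\Lambda^3=c^3$. This contradicts the strict convexity of $u^3$ on $[0,\infty)$. ∎

## References

[1] M.K. Attouch, Z. Kaid, H. Louhab, Asymptotic normality of a robust kernel estimator of the regression function for functional ergodic data: case of an unknown scale parameter, C. R. Acad. Sci. Paris, Ser. I 357 (2019) 478–481.

[2] H.C.P. Berbee, Random Walks with Stationary Increments and Renewal Theory, Mathematisch Centrum, Amsterdam, 1979.

[3] F. Benziadi, A. Gheriballah, A. Laksaci, Asymptotic normality of kernel estimator of ψ-regression functional ergodic data, New Trends Math. Sci. 1 (2016) 268–282.

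[4] G. Boente, R. Fraiman, Asymptotic distribution of robust estimators for nonparametric models from mixing processes, Ann. Stat. 18 (1990) 891–906.

[5] G. Boente, A. Vahnovan, Strong convergence of robust equivariant nonparametric functional regression estimators, Stat. Probab. Lett. 100 (2015) 1–11.

[6] N.G. de Bruijn, K.A. Post, A remark on uniformly distributed sequences and Riemann integrability, Indag. Math. 30 (1968) 149–150.

[7] A. Gheriballah, A. Laksaci, S. Sekkal, Nonparametric M-regression for functional ergodic data, Stat. Probab. Lett. 83 (2013) 902–908.

[8] L. Györfi, G. Lugosi, Kernel density estimation from ergodic sample is not universally consistent, Comput. Stat. Data Anal. 14 (1992) 437–442.

[9] P. Hall, C.C. Heyde, Martingale Limit Theory and Its Application, Academic Press, New York, 1980.

[10] W. Härdle, A.B. Tsybakov, Robust nonparametric regression with simultaneous scale curve estimation, Ann. Stat. 16 (1988) 120–135.

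[11] P.J. Huber, Robust estimation of a location parameter, Ann. Math. Stat. 35 (1964) 73–101.

[12] N. Laïb, D. Louani, Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties, J. Multivar. Anal. 101 (2010) 2266–2281.

[13] K.R. Parthasarathy, On the category of ergodic measures, Ill. J. Math. 5 (1961) 648–656.

[14] M. Salibian-Barrera, R.H. Zamar, Uniform asymptotics for robust location estimates when the scale is unknown, Ann. Stat. 32 (2004) 1434–1447.

[15] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.

[16] D. Volný, On limit theorems and category for dynamical systems, Yokohama Math. J. 38 (1990) 29–35.

[17] W.B. Wu, M-estimation of linear models with dependent errors, Ann. Stat. 35 (2007) 495–521.
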